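\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ii}{\iota}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Lower Bounds for the Number of Nonreal Eigenvalues of the Discrete
Single-curl Operator with Strongly Coupled Pasteur Media}
\author{Claude}
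\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yee's discretization of the three-dimensional Maxwell equations with a Pasteur
medium is a Hermitian generalized eigenvalue problem. Its eigenvalues are real
while the chirality $\gamma$ is below a critical value $\gamma_*$. Liang, Guo,
Huang, Li and Lin described how conjugate pairs emerge from infinity at
$\gamma_*$, return to the real axis, and create new states. We show how far this
return can go. Fix a medium of positive volume with Lipschitz boundary, and
refine the mesh with fixed ratios of the mesh lengths. For each
$\Gamma>\gamma_*$, on all sufficiently fine meshes, a fixed fraction of the
eigenvalues is nonreal at every $\gamma\in(\gamma_*,\Gamma]$. For almost every
$\gamma>\gamma_*$, the number of nonreal pairs per node of the medium is
asymptotically at least an explicit function $\nu(\gamma)$ that does not depend
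on the shape. This bound is attained when the medium fills the cell. The
function $\nu$ is bounded away from zero, tends to $1$ as
$\gamma\downarrow\gamma_*$, and tends to $2$ as $\gamma\to\infty$. As a result,
the number of real eigenvalues does not keep increasing with $\gamma$, contrary
to a statement of Liang et al. A medium of one-node-thick wires shows that some
assumption on the shape is necessary.
\end{abstract}

\smallskip
{\bf Key words.} Maxwell's equations, Pasteur media, Yee's scheme, Indefinite
Hermitian pair, Nonreal eigenvalues, Low-rank perturbation.

\smallskip
{\bf AMS subject classifications.} Primary: 15A18, 15A22; Secondary: 15B05, 65F15.

\section{Introduction}

In a Pasteur medium the electric field $\bs E$ and the magnetic field $\bs H$
are coupled through a chirality parameter $\gamma\ge0$. With permeability $1$
and permittivity $\varepsilon$, a wave of frequency $\omega$ satisfies
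\[
 \nabla\times\bs E=\ii\omega(\bs H-\ii\gamma\bs E),\qquad
 \nabla\times\bs H=-\ii\omega(\varepsilon\bs E+\ii\gamma\bs H).
\]
We consider a periodic structure in which such a medium, of permittivity
$\varepsilon_i>0$, lies in an achiral background of permittivity
$\varepsilon_o>0$. For a Bloch wave vector $2\pi\bs k$, the form of Yee's scheme
\cite{yee} studied in \cite{liang} is the generalized eigenvalue problem (GEP)
\begin{equation}\label{eq:gep}
 \begin{bmatrix}C&0\\0&C^{\HH}\end{bmatrix}
 \begin{bmatrix}\bs e\\ \bs h\end{bmatrix}
 =\ii\omega\begin{bmatrix}-\ii\gamma P&I\\-\varepsilon_d&-\ii\gamma P\end{bmatrix}
 \begin{bmatrix}\bs e\\ \bs h\end{bmatrix},
 \qquad \varepsilon_d=\varepsilon_iP+\varepsilon_o(I-P).
\end{equation}
Here $C$ is the discrete curl on a grid of $n$ nodes, and $P$ is the coordinate
projection onto the set $\D_i$ of nodes in the medium.

Below the critical value $\gamma_*=\sqrt{\varepsilon_i}$ the GEP is definite and
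its $6n$ eigenvalues are real. This case was treated by Chern et al.\
\cite{chern}. Just above $\gamma_*$, Huang et al.\ \cite{huang} computed new
states below the ground state. Liang, Guo, Huang, Li and Lin \cite{liang} then
proved that at $\gamma_*$ the GEP, if regular, has $2\times2$ Jordan blocks at
infinity whenever $\D_i$ contains a node and its six neighbors. In their
scenario each such block releases a conjugate pair, which reaches the real axis
near the origin and turns into two real eigenvalues. Their Theorem~3.8 states
that the number of positive and negative eigenvalues increases with
$\gamma>\gamma_*$. (We use the numbering of the arXiv version.) A different
scheme for complex media is studied in \cite{lyu} and is not considered here.

How much of the spectrum can become real again in this way? To answer this, one
needs lower bounds for the number $N(\gamma)$ of nonreal conjugate pairs. We know
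of no such bound outside an unquantified neighborhood of $\gamma_*$. Inertia
arguments \cite{liang,naka} produce real eigenvalues, so they bound $N(\gamma)$
from above. Davies and Levitin \cite{davies} locate the nonreal eigenvalues of a
tridiagonal indefinite pair through its explicit characteristic polynomial,
which is not available for a three-dimensional inclusion. Fourier analysis alone
is also insufficient, because an interface can move most eigenvalues of a
nonnormal difference operator \cite{schmidt,skin}.

We prove the following. In (a)--(c) the medium is a fixed set of positive volume
with, for instance, Lipschitz boundary, and the mesh is refined with fixed
ratios of the mesh lengths $\delta_1,\delta_2,\delta_3$.
\begin{enumerate}
\item[(a)] Let $\Gamma>\gamma_*$ and $0<\eta<1$. On all fine meshes and for
\emph{every} $\gamma\in(\gamma_*,\Gamma]$, a fixed fraction of the eigenvalues
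satisfies
$\Im\omega>2(1-\eta)(\sum_\ell\delta_\ell^{-2})^{1/2}(\gamma^2-\gamma_*^2)^{-1/2}$
(Theorem~\ref{thm:every}).
\item[(b)] For almost every $\gamma>\gamma_*$,
\[
 \liminf N(\gamma)/|\D_i|\ge\nu(\gamma),
\]
where $\nu$ is given by \eqref{eq:nu} and depends only on $\gamma/\gamma_*$ and
the mesh ratios. Its infimum is positive. For almost every $\gamma$ we also find
the exact asymptotics of $\sum|\Im\omega|$ (Theorems~\ref{thm:sum}
and~\ref{thm:sharp}, Corollary~\ref{cor:shape}).
\item[(c)] Immediately above $\gamma_*$ there are at most $(1+o(1))|\D_i|$
nonreal pairs. For almost every large $\gamma$ there are, on fine meshes, about
$2|\D_i|$. So the increase stated in \cite[Theorem~3.8]{liang} fails for each of
these media (Corollary~\ref{cor:loss}).
\item[(d)] A medium that fills the cell shows that neither the factor $2$ in (a)
nor the function $\nu$ in (b) can be increased. In this medium a positive
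fraction of the pairs released at $\gamma_*$ never reaches the real axis. On a
fixed mesh, for almost every $\bs k$, it has no nonzero real eigenvalue once
$\gamma$ is large (Theorem~\ref{thm:full}).
\item[(e)] A medium of thin wires, occupying a third of the nodes of an
arbitrarily fine cubic mesh, has for almost every $\bs k$ no Jordan block of size
two at infinity. Its spectrum stays real on an interval beyond $\gamma_*$
(Theorem~\ref{thm:wire}).
\end{enumerate}
The eigenvalues counted in (a) and (b) grow like the inverse mesh length. Our
results therefore concern the GEP \eqref{eq:gep}, not the differential equations.
They are compatible with the individual bifurcations computed in
\cite{huang,liang}.

Several tools are borrowed. Comparison with circulants up to low rank is
standard for Toeplitz matrices \cite{tyrt}, and so is the use of
$\log|\det|$ to study nonnormal spectra \cite{widom}. Averaging a fractional
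power of a resolvent over a parameter is an idea from localization theory
\cite{aizenman}. What makes these tools effective here is that, at a fixed real
value of $\gamma\omega$, \eqref{eq:gep} is an ordinary Hermitian eigenvalue
problem for $\gamma^{-2}$.

{\bf Notation.}
We write $\ii=\sqrt{-1}$ and $t_+=\max\{t,0\}$. The transpose, conjugate
transpose, kernel and spectral norm of $X$ are $X^{\TT}$, $X^{\HH}$, $\Nul(X)$
and $\|X\|$. The vectors $e_1,e_2,e_3$ are the standard basis of $\mathbb C^3$,
and $[v]_\times$ is the matrix of $u\mapsto v\times u$. Eigenvalues and roots are
counted with algebraic multiplicity. The symbols $\Pb$ and $\Ex$ denote
normalized Lebesgue measure on $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ and the
corresponding mean.

\section{Preliminaries}

\subsection{Discretization}

The grid is $\D=\prod_{\ell=1}^3\{1,\dots,n_\ell\}$, with $n=n_1n_2n_3$ nodes,
and $\D_o=\D\setminus\D_i$. For each of the Bravais lattices,
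\begin{equation}\label{eq:C}
 C=\sum_{\ell=1}^3\delta_\ell^{-1}[e_\ell]_\times\otimes(S_\ell-I_n),
\end{equation}
where $S_1,S_2,S_3$ are commuting unitary matrices such that
$(S_\ell u)(x)=u(x+e_\ell)$ whenever $x_\ell<n_\ell$; see \cite{bravais} and
\cite[Section~2.1]{liang}. The lattice and $\bs k$ enter only through the
remaining rows of $S_\ell$. Put
\[
 \delta=\Big(\sum_\ell\delta_\ell^{-2}\Big)^{-1/2},\qquad
 d_\ell=\delta^2/\delta_\ell^2,\qquad \rho=\gamma_*/\gamma ,
\]
so that $d_1+d_2+d_3=1$. Multiplying $C$ by $\delta$ multiplies each eigenvalue
by $\delta$, and \emph{in all proofs we take $\delta=1$}. Simultaneous
diagonalization of the $S_\ell$ then gives $\|C\|\le2$.

The numbers $\varepsilon_i,\varepsilon_o,d_1,d_2,d_3$ are fixed throughout.
Positive constants $c,K$ may depend on them and on the range of $\gamma$ and the
tolerance $\eta$ in a statement. They do not depend on $n_\ell$, $\D_i$ or
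$S_\ell$. The value of $K$ may change from line to line.

In the unknowns $(\bs e,\ii\bs h)$, \eqref{eq:gep} is the GEP for the Hermitian
pair
\[
 A=\begin{bmatrix}0&C^{\HH}\\C&0\end{bmatrix},\qquad
 B_\gamma=\begin{bmatrix}\varepsilon_d&\gamma P\\ \gamma P&I\end{bmatrix}.
\]
It is strictly equivalent to the pair used in \cite{liang}. For real $\omega$, a
Schur complement gives
\begin{equation}\label{eq:schur}
 \det(\omega B_\gamma-A)
 =\det\big(\omega^2\varepsilon_d-(C-zP)^{\HH}(C-zP)\big),\qquad z=\gamma\omega .
\end{equation}
Let $\gamma>\gamma_*$. The eigenvalues of $B_\gamma$ are $\varepsilon_o$ and $1$
on $\D_o$, and $\mu_+$ and $-\mu_-$ on $\D_i$, where
\begin{equation}\label{eq:mu}
 1\le\mu_+\le1+\varepsilon_i+\gamma,\qquad \mu_+\mu_-=\gamma^2-\gamma_*^2 .
\end{equation}
So $B_\gamma$ is nonsingular and has $3|\D_i|$ negative eigenvalues. The spectrum
of $(A,B_\gamma)$ is symmetric about the real axis, and $N(\gamma)$ is the number
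of eigenvalues with $\Im\omega>0$.

\subsection{The symbol of the medium}

For a frequency $\theta\in\mathbb T^3$ define $\lambda\in\mathbb C^3$ and
$a,b,\beta$ by
\[
 \lambda_\ell=\sqrt{d_\ell}\,(\ee^{\ii\theta_\ell}-1),\qquad
 a=\lambda^{\HH}\lambda,\qquad b=\lambda^{\TT}\lambda,\qquad
 \beta=b/a\quad(\theta\ne0).
\]
Then $|b|\le a\le4$. In terms of $\phi_\ell=\theta_\ell-\pi\in[-\pi,\pi]$,
\begin{equation}\label{eq:ab}
 a=2\sum_\ell d_\ell(1+\cos\phi_\ell),\quad
 b=2\sum_\ell d_\ell(1+\cos\phi_\ell)\ee^{\ii\phi_\ell},\quad
 a-\Re b=2\sum_\ell d_\ell\sin^2\phi_\ell .
\end{equation}
Take $\phi_3=0$ and small $\phi_1>0>\phi_2$ with $\Im b=0$. This shows that
\begin{equation}\label{eq:test}
 \text{there are frequencies with $b$ real, $0<b<a$, and $b$ arbitrarily close to $4$.}
\end{equation}

The \emph{symbol} at $\theta$ is the $6\times6$ pair obtained from
$(A,B_\gamma)$ on replacing $C,P,\varepsilon_d$ by
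$[\lambda]_\times,I_3,\varepsilon_iI_3$. We denote its eigenvalues by
$\omega_1(\theta),\dots,\omega_6(\theta)$.

\begin{lemma}\label{lm:det}
For $\gamma>0$, the determinant \eqref{eq:schur} of the symbol equals
$-\gamma^2\omega^2F\big((\gamma^2-\gamma_*^2)\omega^2\big)$, where
\[
 F(w)=(w+b)(w+\bar b)-\rho^2(w+a)^2 .
\]
Hence for $\gamma>\gamma_*$ its eigenvalues are $0$, $0$ and
$\pm\sqrt{w_j/(\gamma^2-\gamma_*^2)}$, where $w_1,w_2$ are the roots of $F$.
\end{lemma}

\begin{proof}
Let $z$ be real and $V=zI-[\lambda]_\times$. We have $\det V=z(z^2+b)$. Since
$[\lambda]_\times^2=\lambda\lambda^{\TT}-bI$, the adjugate of $V$ is
$z^2I+z[\lambda]_\times+\lambda\lambda^{\TT}$. The elementary symmetric functions
of the eigenvalues of $V^{\HH}V$ are the squared Frobenius norms of $V$ and of
its adjugate, and $|\det V|^2$. Thus
\[
 \det(\sigma I-V^{\HH}V)=\sigma^3-(3z^2+2a)\sigma^2
 +\big(3z^4+2(a+\Re b)z^2+a^2\big)\sigma-z^2|z^2+b|^2 .
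\]
Substituting $\sigma=\varepsilon_i\omega^2=\rho^2z^2$ gives
\[
 -z^2\big[(1-\rho^2)^3z^4+2(1-\rho^2)(\Re b-\rho^2a)z^2+|b|^2-\rho^2a^2\big]
 =-z^2F\big((1-\rho^2)z^2\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:life}
Suppose that $0<|\beta|<1$ and $\Re\beta\ne|\beta|^2$. Put
\[
 \gamma_1=\gamma_*/|\beta|,\qquad
 \gamma_2=\gamma_*|1-\beta|/|\Im\beta|\in(\gamma_1,\infty].
\]
At $\gamma_*$ the symbol is regular and has exactly one $2\times2$ Jordan block
at infinity. For $\gamma_*<\gamma<\gamma_1$ its nonzero eigenvalues are a real
pair and a purely imaginary pair. The latter grows like
$(\gamma-\gamma_*)^{-1/2}$ as $\gamma\downarrow\gamma_*$. Moreover:
\begin{enumerate}
\item[\rm(a)] if $\Re\beta<|\beta|^2$, the imaginary pair reaches $0$ at
$\gamma_1$; the four nonzero eigenvalues are real for
$\gamma_1<\gamma\le\gamma_2$ and nonreal for $\gamma>\gamma_2$;
\item[\rm(b)] if $\Re\beta>|\beta|^2$, the real pair reaches $0$ at $\gamma_1$
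and the imaginary pair does not; the four nonzero eigenvalues are nonreal for all
$\gamma>\gamma_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $|\beta|^2|1-\beta|^2=(\Re\beta-|\beta|^2)^2+(\Im\beta)^2$ gives
$\gamma_2>\gamma_1$. At $\gamma_*$ the determinant is
$\gamma_*^2\omega^2(a^2-|b|^2)$. So the infinite eigenvalue has algebraic
multiplicity $4$, while its geometric multiplicity is $3$. Next,
\[
 a^{-2}F(au)=(1-\rho^2)u^2-2(\rho^2-\Re\beta)u+|\beta|^2-\rho^2
\]
has discriminant $4(\rho^2|1-\beta|^2-(\Im\beta)^2)$. For
$\gamma_*<\gamma<\gamma_1$ the roots have opposite signs, and the negative one
tends to $-(1-|\beta|^2)/(2-2\Re\beta)<0$ as $\rho\uparrow1$. At $\gamma_1$ one
root is $0$ and the other has the sign of $|\beta|^2-\Re\beta$. For
$\gamma_1<\gamma\le\gamma_2$ the roots are real with positive product, so by
continuity both have that sign. For $\gamma>\gamma_2$ they are nonreal.
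\end{proof}

Case (a) begins with the scenario of \cite{liang}. Case (b) runs in the opposite
direction.

Let $\chi(\gamma,\theta)$ be the number of eigenvalues of the symbol with
positive imaginary part. Define
\[
 \nu(\gamma)=\Ex\,\chi(\gamma,\theta),\qquad p_*=\Pb\{\Re\beta>|\beta|^2\}.
\]

\begin{lemma}\label{lm:nu}
For each $\gamma>\gamma_*$ and almost every $\theta$, the function $\chi$ is
constant near $(\gamma,\theta)$. The function $\nu$ is continuous, and
\begin{equation}\label{eq:nu}
 \nu(\gamma)=\Pb\{|\beta|<\rho\}
 +2\,\Pb\{\text{the segment from $\beta$ to $1$ misses the disc $|\zeta|\le\rho$}\}.
\end{equation}
Moreover, $\nu(\gamma)\to1$ as $\gamma\downarrow\gamma_*$, $\nu(\gamma)\to2$ as
$\gamma\to\infty$, and $\nu\ge p_*>0$. If $\delta_1=\delta_2=\delta_3$, then
$p_*>1/10$.
\end{lemma}

\begin{proof}
By \eqref{eq:ab} and \eqref{eq:test}, none of the trigonometric polynomials
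\[
 \Im b,\quad a^2-|b|^2,\quad a\Re b-|b|^2,\quad |b|^2-\rho^2a^2,\quad
 \rho^2|a-b|^2-(\Im b)^2
\]
vanishes identically. So they are all nonzero at almost every $\theta$. At such a
point the roots of the real polynomial $F$ are simple and nonzero. Since $\chi$
counts the roots outside $[0,\infty)$, it is locally constant there. Hence $\nu$
is continuous.

If $|\beta|<\rho$, the roots have opposite signs and $\chi=1$. If $|\beta|>\rho$,
their product is positive, so $\chi=0$ or $2$ according as $F$ has a nonnegative
root or not. For $w\ge0$,
\[
 F(w)=(w+a)^2\Big(\Big|\frac{w+a\beta}{w+a}\Big|^2-\rho^2\Big),
\]
and $(w+a\beta)/(w+a)$ runs along the segment from $\beta$ to $1$. This proves
\eqref{eq:nu}. The two limits and the bound $\nu\ge p_*$ follow from
Lemma~\ref{lm:life}, and $p_*>0$ by \eqref{eq:test}.

Finally let $d_\ell=1/3$. By \eqref{eq:ab}, $a\Re b-|b|^2=4Z$, where
$Z=Z_1Z_2-Z_3^2$ and
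\[
 Z_1=\tfrac13\sum_\ell\cos\phi_\ell(1+\cos\phi_\ell),\quad
 Z_2=\tfrac13\sum_\ell\sin^2\phi_\ell,\quad
 Z_3=\tfrac13\sum_\ell(1+\cos\phi_\ell)\sin\phi_\ell .
\]
Direct integration gives $\Ex Z_1Z_2=\Ex Z_3^2=5/24$, so $\Ex Z=0$. The event that
all $\phi_\ell$ have the same sign has probability $1/4$ and is independent of
the $|\phi_\ell|$. Conditioning on it changes only the means of the cross terms
of $Z_3^2$, and the conditional mean of $Z$ is $-\frac69(2/\pi)^2$. Thus the
integral of $Z$ over the complementary event is $2/(3\pi^2)$. With
$q=(\frac13\sum\cos^2\phi_\ell)^{1/2}$ we have
$Z\le(q+q^2)(1-q^2)\le\frac2{3\sqrt3}+\frac14<\frac23$. Therefore
$p_*=\Pb\{Z>0\}\ge\pi^{-2}>1/10$.
\end{proof}

\subsection{Comparison with a block diagonal pair}

Partition $\D$ into axis-parallel boxes, each contained in $\D_i$ or in $\D_o$.
Give a box with $l_1\times l_2\times l_3$ nodes the cost
$l_1l_2+l_2l_3+l_3l_1$. Let $r$ be the least total cost of such a partition. Our
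only assumption on the shape will be that $r/n$ is small.

\begin{lemma}\label{lm:boxes}
Let $\delta=1$. There are matrices $C_\Theta$, continuous in
$\Theta\in\mathbb T^3$, with the following properties. Here $A_\Theta$ is obtained
from $A$ on replacing $C$ by $C_\Theta$.
\begin{enumerate}
\item[\rm(a)] $\|C_\Theta\|\le2$, $\rank(C-C_\Theta)\le2r$ and
$\rank(A-A_\Theta)\le4r$.
\item[\rm(b)] In a suitable orthonormal basis, $(C_\Theta,P)$ is a direct sum of
$|\D_i|$ inner blocks $([\lambda(\theta)]_\times,I_3)$ and $|\D_o|$ outer blocks
$([\lambda(\theta)]_\times,0)$. So $(A_\Theta,B_\gamma)$ splits into $|\D_i|$
symbols and $|\D_o|$ definite pairs.
\item[\rm(c)] For bounded measurable $f$ on $\mathbb T^3$, the mean over $\Theta$
of $\sum_{\text{inner blocks}}f(\theta)$ is $|\D_i|\,\Ex f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a partition of cost $r$. On each box let $S_{\ell,\Theta}$ be the cyclic
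shift in direction $\ell$, with the wrap-around entries multiplied by
$\ee^{\ii\Theta_\ell}$. Define $C_\Theta$ by \eqref{eq:C} with these shifts. Row
$x$ of $S_\ell-S_{\ell,\Theta}$ vanishes if $x$ and $x+e_\ell$ lie in the same
box. Hence $\sum_\ell\rank(S_\ell-S_{\ell,\Theta})\le r$, and the rank bounds
follow from $\rank[e_\ell]_\times=2$. On each box $P$ is constant, and the shifts
are diagonalized by the plane waves with
$\theta_\ell=(\Theta_\ell+2\pi j_\ell)/l_\ell$, $0\le j_\ell<l_\ell$. This gives
(b) and the norm bound. If $\Theta$ and $(j_1,j_2,j_3)$ are chosen uniformly,
then $\theta$ is uniform on $\mathbb T^3$, which gives (c).
\end{proof}

Let $\Omega$ be a subset of the computational cell, which is a rectangular box.
Assume that $\Omega$ has positive volume and that the $t$-neighborhood of
$\partial\Omega$ has volume $O(t)$ as $t\downarrow0$. Finite unions of Lipschitz
domains cut off by the cell qualify, such as the spheres and spheroids of
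\cite{liang}. A \emph{refinement of $\Omega$} is a sequence of problems,
indexed by $j=1,2,\dots$, in which $n_\ell=jn_\ell^0$ with $n_\ell^0$ fixed and
$\D_i$ is the set of nodes in $\Omega$. The vector $\bs k$ may depend on $j$.

\begin{lemma}\label{lm:whitney}
Along a refinement, $|\D_i|/n$ tends to the volume fraction of $\Omega$, and
$r/n=O(j^{-1}\log j)$.
\end{lemma}

\begin{proof}
The first claim holds because $\partial\Omega$ has measure zero. For the second,
partition $\D$ into the maximal dyadic cubes of $\mathbb Z^3$ contained in $\D_i$
or in $\D_o$. The parent of such a cube either leaves the grid or contains nodes
of both kinds. So the cubes of side $2^p$ lie within distance $O(2^p/j)$ of
$\partial\Omega$ or of the faces of the cell, and together they contain
$O(2^pj^2)$ nodes. Their cost per node is $3\cdot2^{-p}$. Summing over the
$O(\log j)$ values of $p$ gives $r=O(j^2\log j)$.
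\end{proof}

\section{Nonreal eigenvalues of the discrete single-curl operator}

\subsection{Persistence at every chirality in a bounded range}

We first detect nonreal eigenvalues by traces, which are stable under
perturbations of low rank. The difficulty is that the contributions of different
frequencies might cancel. The next lemma excludes this, and its proof is in the
Appendix. For $\rho=1$ the polynomial $F$ has a single root at almost every
$\theta$, and the sum below has one term.

\begin{lemma}\label{lm:moments}
Let $L>2$ and $0<\rho\le1$, and put
$M_m(\rho)=\Ex\sum_{F(w)=0}(1+w/L^2)^{-m}$. Then $M_m(\rho)$ is finite, and
\[
 \limsup_{m\to\infty}|M_m(\rho)|^{1/m}\ge(1-4/L^2)^{-1}.
\]
\end{lemma}

\begin{theorem}\label{thm:every}
Let $\Gamma>\gamma_*$ and $0<\eta<1$. There is $c>0$ such that, if
$|\D_i|\ge\eta n$ and $r\le cn$, then for every $\gamma\in(\gamma_*,\Gamma]$ at
least $cn$ eigenvalues of $(A,B_\gamma)$ satisfy
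\[
 \Im\omega>\frac{2(1-\eta)}{\delta\sqrt{\gamma^2-\gamma_*^2}} .
\]
\end{theorem}

\begin{proof}
Write $s=(\gamma^2-\gamma_*^2)^{1/2}$, $|B_\gamma|=(B_\gamma^2)^{1/2}$ and
\[
 X=s\,\sign(B_\gamma)\,|B_\gamma|^{-1/2}A\,|B_\gamma|^{-1/2}.
\]
The eigenvalues of $X$ are the numbers $s\omega$. Split $X$ into blocks according
to the positive and negative spectral subspaces of $B_\gamma$. The diagonal
blocks are Hermitian, and the off-diagonal blocks form the skew-Hermitian part of
$X$. By \eqref{eq:mu}, the norm of that part is at most
\[
 2s\,(\mu_-\min\{1,\varepsilon_o\})^{-1/2}
 =2\,(\mu_+/\min\{1,\varepsilon_o\})^{1/2}\le L/2,
\]
for a constant $L>2$ that is independent of $\gamma\in(\gamma_*,\Gamma]$. Hence
$\|(X\pm\ii L)^{-1}\|\le2/L$, and
\[
 Y=L^2(X^2+L^2)^{-1}\quad\text{satisfies}\quad\|Y\|\le4 .
\]
The same bound holds for the matrix $Y_\Theta$ built from $A_\Theta$, and for the
one built from any symbol. By the resolvent identity and
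Lemma~\ref{lm:boxes}(a), $Y-Y_\Theta$ has rank at most $8r$, so its trace norm is
at most $64r$. A telescoping sum gives
$|\tr Y^m-\tr Y_\Theta^m|\le16rm4^m$.

The two zero eigenvalues of each inner block, and all eigenvalues of the outer
blocks, contribute numbers in $[0,1]$ to $\tr Y_\Theta^m$. Averaging over
$\Theta$ and using Lemmas~\ref{lm:det} and~\ref{lm:boxes}(c), we obtain
\begin{equation}\label{eq:trace}
 |\tr Y^m|\ge2\eta n\,|M_m(\rho)|-6n-16rm4^m .
\end{equation}

Each $M_m$ is continuous on $[\gamma_*/\Gamma,1]$, by dominated convergence.
Indeed, its integrand is bounded by $2\cdot4^m$ and is continuous for $\rho<1$.
As $\rho\uparrow1$, at every $\theta$ with $a>\Re b$, one root of $F$ tends to
infinity and the other tends to the root for $\rho=1$.

Put $\alpha=(1-4(1-\eta)^2/L^2)^{-1}$, so that $1<\alpha<(1-4/L^2)^{-1}$. By
Lemma~\ref{lm:moments}, the relatively open sets
$\{\rho:\eta|M_m(\rho)|>7\alpha^m\}$, $m\ge1$, cover $[\gamma_*/\Gamma,1]$. By
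compactness, those with $m\le m_0$ suffice for some $m_0$. Let
$c=(16m_04^{m_0})^{-1}$. For each $\gamma$, \eqref{eq:trace} now gives an
$m\le m_0$ with
\[
 |\tr Y^m|\ge14n\alpha^m-7n\ge7n\alpha^m .
\]
The eigenvalues of $Y$ of modulus at most $\alpha$ contribute at most
$6n\alpha^m$, and each of the others contributes at most $4^m$. So at least
$4^{-m_0}n$ eigenvalues $\zeta$ of $X$ satisfy
$|\zeta^2+L^2|<L^2-4(1-\eta)^2$. For these,
$(\Im\zeta)^2\ge-\Re(\zeta^2)>4(1-\eta)^2$. Half of them lie in the upper
half-plane.
\end{proof}

\subsection{The sum of the imaginary parts}

The constant $c$ in Theorem~\ref{thm:every} comes from compactness. To find the
best constant we study, for $y\ge0$, the quantities
\[
 \Psi_\gamma(y)=\sum_{j=1}^{6n}(\delta\,\Im\omega_j-y)_+,\qquad
 \psi_\gamma(y)=\Ex\sum_{j=1}^{6}(\Im\omega_j(\theta)-y)_+ ,
\]
where the $\omega_j$ are the eigenvalues of $(A,B_\gamma)$. We use Boole's
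identity \cite{boole,loomis} in the following form. If $M$ is Hermitian, $v$ is a
unit vector and $u>0$, then
\begin{equation}\label{eq:boole}
 \operatorname{meas}\{\sigma\in\mathbb R:\ |v^{\HH}(\sigma I-M)^{-1}v|>u\}=2/u .
\end{equation}

\begin{theorem}\label{thm:sum}
Let $\G\subset(\gamma_*,\infty)$ be a compact interval. There is $K$ such that the
following hold for every mesh and every $\D_i$.
\begin{enumerate}
\item[\rm(a)] For all $\gamma\in\G$ and $y\ge0$,
$\ \Psi_\gamma(y)\le|\D_i|\,\psi_\gamma(y)+Kr\log(2+n/r)$.
\item[\rm(b)] For each $\kappa\ge1$, and all $\gamma\in\G$ outside a set of
measure at most $\ee^{-\kappa}$,
$\ \Psi_\gamma(0)\ge|\D_i|\,\psi_\gamma(0)-K\kappa r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W=B_\gamma^{-1}A$ and $W_\Theta=B_\gamma^{-1}A_\Theta$. Their norms are at
most a constant $R$ for $\gamma\in\G$. Put
\[
 g(\omega)=\log|\det(\omega I-W)|-\log|\det(\omega I-W_\Theta)| .
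\]

\emph{Step 1: an integral formula.}
For $\zeta\in\mathbb C$ we have the classical identity
$\lim_{T\to\infty}\int_{-T}^T\log|1-\zeta/x|\dd x=\pi|\Im\zeta|$. Apply it to the
eigenvalues of $W-\ii yI$ and of $W_\Theta-\ii yI$, and use $|t|=2t_+-t$. The
imaginary parts of the eigenvalues of $W$ sum to zero, as do those of $W_\Theta$.
Hence
\[
 \lim_{T\to\infty}\int_{-T}^Tg(x+\ii y)\dd x
 =2\pi\big(\Psi_\gamma(y)-\Psi_\gamma^\Theta(y)\big),
\]
where $\Psi_\gamma^\Theta$ is defined from $W_\Theta$. By Lemma~\ref{lm:boxes},
the mean of $\Psi_\gamma^\Theta(y)$ over $\Theta$ is $|\D_i|\psi_\gamma(y)$.

For $|\omega|\ge2R$,
\[
 g(\omega)=-\Re\sum_{m\ge1}\frac{\tr(W^m-W_\Theta^m)}{m\,\omega^m},\qquad
 |\tr(W^m-W_\Theta^m)|\le8rmR^m .
\]
The traces are real. So for $\omega=x+\ii y$ the term $m=1$ is odd in $x$. The
other terms add up to at most $16rR^2/x^2$ in modulus when $|x|\ge2R$. Therefore,
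for every $T\ge2R$,
\begin{equation}\label{eq:formula}
 \Big|2\pi\big(\Psi_\gamma(y)-|\D_i|\psi_\gamma(y)\big)
 -\Ex_\Theta\int_{-T}^Tg(x+\ii y)\dd x\Big|\le16rR .
\end{equation}

\emph{Step 2: proof of} (a).
We may assume $y\le R$, since otherwise $\Psi_\gamma(y)=0$. Let $\omega=x+\ii y$
with $|x|\le2R$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of
$(\omega I-W_\Theta)^{-1}$, padded with zeros. We have $\ee^{g}=|\det(I+V)|$,
where $V=(\omega I-W_\Theta)^{-1}(W_\Theta-W)$ has rank at most $4r$. Weyl's
inequality $|\det(I+V)|\le\prod_j(1+\sigma_j(V))$, the bound
$1+u\le(1+u^{1/12})^{12}$ and concavity give
\begin{equation}\label{eq:gup}
 g(\omega)\le\sum_{j\le4r}\log(1+2R\sigma_j)
 \le48r\log\Big(1+\frac1{4r}\sum_j(2R\sigma_j)^{1/12}\Big).
\end{equation}
The matrix $W_\Theta$ is unitarily similar to a direct sum of $n$ blocks of size
$6$. The resolvent of a block with eigenvalues $\zeta_1,\dots,\zeta_6$ has norm at
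most $(4R)^5\prod_j|\omega-\zeta_j|^{-1}$. Also
\[
 \prod_{j=1}^6|\omega-\zeta_j|^{-1/12}\le\frac16\sum_{j=1}^6|x-\Re\zeta_j|^{-1/2}.
\]
Thus $\int_{-2R}^{2R}\sum_j\sigma_j^{1/12}\dd x\le Kn$. Jensen's inequality applied
to \eqref{eq:gup} yields $\int_{-2R}^{2R}g(x+\ii y)\dd x\le Kr\log(2+n/r)$. Now
(a) follows from \eqref{eq:formula}.

\emph{Step 3: proof of} (b).
Let $z_0=2R\max\G$. Fix $\Theta$ and a real $z$ with $0<|z|\le z_0$. The Hermitian
matrix
\[
 M=\varepsilon_d^{-1/2}(C-zP)^{\HH}(C-zP)\,\varepsilon_d^{-1/2}
\]
and its analogue $M_\Theta$ do not depend on $\gamma$. By \eqref{eq:schur},
\[
 \ee^{-g(z/\gamma)}=\Big|\frac{\det(\sigma I-M_\Theta)}{\det(\sigma I-M)}\Big|,
 \qquad\sigma=z^2/\gamma^2 .
\]
The difference $M-M_\Theta$ has rank at most $4r$ and norm at most $K$. So there
are Hermitian matrices $M^{(0)}=M_\Theta,M^{(1)},\dots,M^{(4r)}=M$ with
$M^{(j)}=M^{(j-1)}+t_jv_jv_j^{\HH}$, $\|v_j\|=1$ and $|t_j|\le K$. Then
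\[
 \ee^{-g(z/\gamma)}=\prod_{j=1}^{4r}|f_j|,\qquad
 f_j=1+t_jv_j^{\HH}(\sigma I-M^{(j)})^{-1}v_j .
\]
On $\G$ the map $\gamma\mapsto\sigma$ is monotone, with derivative at least
$z^2/K$ in modulus. By \eqref{eq:boole}, the set of $\gamma\in\G$ with
$z^2|f_j-1|>u$ therefore has measure at most $K/u$. Since $\G$ is bounded, it
follows that $\int_\G|f_j|^{1/4}\dd\gamma\le K|z|^{-1/2}$. The inequality between
the geometric and arithmetic means gives
\begin{equation}\label{eq:expmoment}
 \int_\G\exp\Big(-\frac{g(z/\gamma)}{16r}\Big)\dd\gamma
 \le\frac1{4r}\sum_{j=1}^{4r}\int_\G|f_j|^{1/4}\dd\gamma\le K|z|^{-1/2}.
\end{equation}
Let $\bar g(\gamma)$ be the mean of $g(z/\gamma)$ over $z\in[-z_0,z_0]$ and
$\Theta$. Averaging \eqref{eq:expmoment} and using Jensen's inequality, we get
$\int_\G\exp(-\bar g/(16r))\dd\gamma\le K_1$ for a constant $K_1\ge1$. By Markov's
inequality, $\bar g(\gamma)\ge-16r(\kappa+\log K_1)$ outside a set of measure at
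most $\ee^{-\kappa}$. Finally take $y=0$ and $T=z_0/\gamma\ge2R$ in
\eqref{eq:formula}. The averaged integral there is $2T\bar g(\gamma)$, and (b)
follows.
\end{proof}

\subsection{The sharp lower bound}

By Theorem~\ref{thm:sum}, an interface essentially preserves the total of the
positive imaginary parts, and it cannot concentrate that total on fewer
eigenvalues. This gives our main result.

\begin{theorem}\label{thm:sharp}
Let $\G\subset(\gamma_*,\infty)$ be a compact interval and let $\eta>0$. There is
$c>0$ such that, if $r\le cn$, then
\begin{equation}\label{eq:main}
 N(\gamma)\ge\#\{j:\Im\omega_j\ge c/\delta\}\ge\nu(\gamma)\,|\D_i|-\eta n
\end{equation}
for all $\gamma\in\G$ outside a set of measure at most $\ee^{-cn/r}$.
\end{theorem}

\begin{proof}
For $y>0$ the function
\[
 \nu_y(\gamma)=\frac{\psi_\gamma(0)-\psi_\gamma(y)}{y}
 =\Ex\sum_{j=1}^6\min\{(\Im\omega_j(\theta))_+/y,\,1\}
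\]
is continuous in $\gamma$, and it increases to $\nu(\gamma)$ as $y\downarrow0$.
By Lemma~\ref{lm:nu} and Dini's theorem, we can fix $y$ with
$\nu_y\ge\nu-\eta/2$ on $\G$. Let $N_c$ be the middle term of \eqref{eq:main}. At
most $3n$ eigenvalues lie in the upper half-plane, so
\[
 \Psi_\gamma(0)-\Psi_\gamma(y)=\sum_j\min\{(\Im\omega_j)_+,y\}\le yN_c+3cn .
\]
Apply Theorem~\ref{thm:sum} with $\kappa=cn/r\ge1$, and note that
$t\log(2+1/t)$ increases with $t>0$. Outside a set of measure at most
$\ee^{-cn/r}$ we obtain
\[
 N_c\ge\nu_y(\gamma)|\D_i|-\frac{cn}{y}\big(3+K+K\log(2+1/c)\big).
\]
The last term is at most $\eta n/2$ if $c$ is small enough.
\end{proof}

\begin{corollary}\label{cor:shape}
Along any refinement of $\Omega$ the following hold.
\begin{enumerate}
\item[\rm(a)] For each $\Gamma>\gamma_*$ and $0<\eta<1$, the conclusion of
Theorem~\ref{thm:every} holds with some $c>0$, which may also depend on the volume
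fraction of $\Omega$, for all large $j$.
\item[\rm(b)] For almost every $\gamma>\gamma_*$,
\[
 \liminf_{j\to\infty}\frac{N(\gamma)}{|\D_i|}\ge\nu(\gamma)\ge p_*,\qquad
 \lim_{j\to\infty}\frac{\delta}{|\D_i|}\sum_{m=1}^{6n}|\Im\omega_m|=2\psi_\gamma(0).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), decrease $\eta$ below the volume fraction and use
Lemma~\ref{lm:whitney}. For (b), use Theorem~\ref{thm:sharp}, and
Theorem~\ref{thm:sum} with $\kappa=\sqrt j$. By Lemma~\ref{lm:whitney}, the
measures of the exceptional sets are summable in $j$, and the error terms in
Theorem~\ref{thm:sum} are $o(n)$. Apply the Borel--Cantelli lemma for countably
many $\G$ and $\eta$.
\end{proof}

\begin{remark}
The rank bound alone could not give \eqref{eq:main}. Let $S$ be a cyclic shift,
and consider the Hermitian pair
$\big(\big[\begin{smallmatrix}0&S^{\HH}\\S&0\end{smallmatrix}\big],
\big[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\big]\big)$.
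All but at most four of its eigenvalues are nonreal. Deleting the corner entry of
$S$ is a Hermitian change of rank two, and it makes every eigenvalue zero.
Step~3 above shows that, for \eqref{eq:gep}, such a collapse is confined to an
exponentially small set of chiralities. Sensitivity to exponentially small
parameter changes was observed for coupled nonnormal chains in \cite{skin}.
\end{remark}

\subsection{Loss of real eigenvalues}

We add two upper bounds. Let $J$ be the nullity of $P(C+C^{\HH})P$ on the range
of $P$. By \cite[Theorem~3.2]{liang}, a regular pair $(A,B_{\gamma_*})$ has a
defective infinite eigenvalue exactly when $J>0$.

\begin{theorem}\label{thm:upper}
For every mesh and every $\D_i$:
\begin{enumerate}
\item[\rm(a)] $N(\gamma)\le(2+\Pb\{|\beta|\le\rho\})\,|\D_i|+4r$ for all
$\gamma>\gamma_*$;
\item[\rm(b)] $N(\gamma)\le J\le|\D_i|+4r$ on some interval
$(\gamma_*,\gamma_*+\tau)$, where $\tau>0$ may depend on the mesh, $\D_i$ and
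$\bs k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the sum of the root subspaces of $W=B_\gamma^{-1}A$ for the
eigenvalues with $\Im\omega>0$. Then $\dim\mathcal X=N(\gamma)$ and
$W\mathcal X=\mathcal X$. Root subspaces for eigenvalues $\omega,\omega'$ with
$\omega'\ne\bar\omega$ are $B_\gamma$-orthogonal \cite[Chapter~4]{glr}. So the
form $x^{\HH}B_\gamma x$ vanishes on $\mathcal X$.

(a) In an inner block, $A_\Theta$ annihilates $(\lambda,0)$ and
$(0,\bar\lambda)$. The $B_\gamma$-Gram matrix of these two vectors has determinant
$\varepsilon_ia^2-\gamma^2|b|^2$, which is negative if $|\beta|>\rho$. By
Lemma~\ref{lm:boxes}(c), for some $\Theta$ the form is therefore negative definite
on a subspace of $\Nul(A_\Theta)$ of dimension at least
$\Pb\{|\beta|>\rho\}|\D_i|$. Intersect this subspace with $\Nul(A-A_\Theta)$. The
result is a negative definite subspace $\mathcal Y\subset\Nul(A)$, and at most
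$4r$ dimensions are lost. Since $B_\gamma\mathcal X=A\mathcal X$ is orthogonal to
$\Nul(A)$, the form is nonpositive on $\mathcal X\oplus\mathcal Y$. Hence
$N(\gamma)+\dim\mathcal Y\le3|\D_i|$.

(b) Let $\Pi_\pm$ be the positive and negative spectral projections of
$B_\gamma$. As $\gamma\downarrow\gamma_*$, we have $\mu_-\to0$, and $\Pi_-$ tends
to the orthogonal projection $\Pi_0$ onto
\[
 \Nul(B_{\gamma_*})=\{(\bs e,-\gamma_*\bs e):P\bs e=\bs e\}.
\]
On this space the form of $A$ is $-\gamma_*\bs e^{\HH}(C+C^{\HH})\bs e$. So
$\mathcal Z=\{x:\Pi_0x=x,\ \Pi_0Ax=0\}$ has dimension $J$.

For $x\in\mathcal X$ we have $x^{\HH}B_\gamma\Pi_+x=\mu_-\|\Pi_-x\|^2$. This gives
\[
 \|\Pi_+x\|^2\le K\mu_-\|x\|^2,\qquad
 \|\Pi_-B_\gamma x\|^2=\mu_-\,x^{\HH}B_\gamma\Pi_+x\le K\mu_-\|B_\gamma x\|^2 .
\]
Applying the second bound to $Wx$ yields $\|\Pi_-Ax\|^2\le4K\mu_-\|x\|^2$. Thus
every limit of unit vectors of $\mathcal X$, as $\gamma\downarrow\gamma_*$, lies in
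$\mathcal Z$. If $N(\gamma)>J$ along a sequence $\gamma\downarrow\gamma_*$, then
$\mathcal Z$ would contain $J+1$ orthonormal vectors, which is impossible.

Finally take $\Theta_1\notin\pi\mathbb Z$. Then $\sin\theta_1\ne0$ in every block,
and each block $[\lambda-\bar\lambda]_\times$ of $C_\Theta+C_\Theta^{\HH}$ has
nullity one. Lemma~\ref{lm:boxes}(a) gives $J\le|\D_i|+4r$.
\end{proof}

\begin{corollary}\label{cor:loss}
Fix a refinement of $\Omega$ and $\eta>0$. There is $\gamma_0$ such that, for
almost every $\gamma>\gamma_0$ and all large $j$ (depending on $\gamma$),
\[
 (2-\eta)|\D_i|\le N(\gamma)\le(2+\eta)|\D_i| .
\]
On these meshes, $(A,B_\gamma)$ has at least $(2-4\eta)|\D_i|$ fewer nonzero real
eigenvalues than $(A,B_{\gamma'})$, for every $\gamma'>\gamma_*$ sufficiently
close to $\gamma_*$.
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{cor:shape}(b) and
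Theorem~\ref{thm:upper}(a), since $\nu\to2$ and $\Pb\{|\beta|\le\rho\}\to0$ as
$\gamma\to\infty$. For large $j$, Theorem~\ref{thm:upper}(b) gives
$N(\gamma')\le(1+\eta)|\D_i|$.

It remains to compare the zero eigenvalues. Their number is always at least
$\dim\Nul(A)$, with equality when the compression of $B_\gamma$ to $\Nul(A)$ is
nonsingular. The determinant of this compression is a polynomial in $\gamma$ that
is positive at $0$. So equality holds for all $\gamma'>\gamma_*$ close to
$\gamma_*$.
\end{proof}

\section{Examples}

\subsection{A medium that fills the cell}

\begin{theorem}\label{thm:full}
Let $\D_i=\D$. Then $(A,B_\gamma)$ is a direct sum of $n$ symbols, up to the
factor $1/\delta$ in $A$ and a unitary change of basis. Moreover:
\begin{enumerate}
\item[\rm(a)] for every $\gamma>\gamma_*$, $N(\gamma)/n\to\nu(\gamma)$ as
$\min_\ell n_\ell\to\infty$;
\item[\rm(b)] for every $\gamma>\gamma_*$, each nonreal eigenvalue satisfies
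$|\omega|\le2\delta^{-1}(\gamma^2-\gamma_*^2)^{-1/2}$;
\item[\rm(c)] as $\min_\ell n_\ell\to\infty$, in $(p_*+o(1))n$ of the summands the
conjugate pair that comes from infinity is nonreal for all $\gamma>\gamma_*$;
\item[\rm(d)] on any fixed mesh and for almost every $\bs k$, there is no nonzero
real eigenvalue once $\gamma$ is large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
The decomposition comes from diagonalizing $S_1,S_2,S_3$. Let
$\theta^{(1)},\dots,\theta^{(n)}$ be the joint frequencies. For
$p\in\mathbb Z^3\setminus\{0\}$, the diagonal entries of
$S_1^{p_1}S_2^{p_2}S_3^{p_3}$ vanish at all nodes farther than $\|p\|_1$ from the
faces of the grid. Hence $n^{-1}\sum_j\ee^{\ii p\cdot\theta^{(j)}}\to0$, and the
frequencies equidistribute by Weyl's criterion. By Lemma~\ref{lm:nu},
$\chi(\gamma,\cdot)$ is continuous almost everywhere, which gives (a). The sets
of frequencies in the two cases of Lemma~\ref{lm:life} are open, and their union
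has full measure. This gives (c).

For (b), let $\omega$ be nonreal, and eliminate $\bs h$ from \eqref{eq:gep} as in
\cite[Section~2.2]{liang}. Then $\bs e\ne0$ and
\[
 (\gamma^2-\gamma_*^2)\|\bs e\|^2\omega^2
 -\gamma\,\bs e^{\HH}(C+C^{\HH})\bs e\;\omega+\|C\bs e\|^2=0 .
\]
The other root of this real quadratic is $\bar\omega$. So
$(\gamma^2-\gamma_*^2)|\omega|^2=\|C\bs e\|^2/\|\bs e\|^2\le4$.

For (d), each $\theta^{(j)}$ is, modulo $2\pi$, an invertible affine function of
$\bs k$ by \cite[Theorem~2.1]{liang}. So for almost every $\bs k$ all $n$
frequencies satisfy the hypotheses of Lemma~\ref{lm:life} with $\Im\beta\ne0$.
Take $\gamma$ larger than the $n$ values of $\gamma_2$.
\end{proof}

Here $r/n\le\sum_\ell1/n_\ell$. So (a) and (b) show that $\nu$ in
Theorem~\ref{thm:sharp} and the factor $2$ in Theorem~\ref{thm:every} are best
possible.

\subsection{A medium of thin wires}

Take the simple cubic lattice with translation vectors $\bs a_1,\bs a_2,\bs a_3$,
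and let $n_1=n_2=n_3$ be divisible by $3$. Define
\[
 \D_i=\{x\in\D:\ (x_1-x_3,\,x_2-x_3)\equiv(0,0),\ (1,0)\text{ or }(1,1)\pmod3\}.
\]
Then $|\D_i|=n/3$.

\begin{theorem}\label{thm:wire}
If $4\bs k\cdot(\bs a_1+\bs a_2+\bs a_3)\notin\mathbb Z$, then $(A,B_{\gamma_*})$
is regular and its infinite eigenvalue is semisimple. All eigenvalues of
$(A,B_\gamma)$ are real for $\gamma$ in some interval $(\gamma_*,\gamma_*+\tau)$,
where $\tau>0$ may depend on the mesh and on $\bs k$.
\end{theorem}

\begin{proof}
We show that $J=0$. Suppose that $P\bs e=\bs e$ and $P(C+C^{\HH})\bs e=0$. Extend
$\bs e$ quasi-periodically to $\mathbb Z^3$. At each node $x$ of the medium,
\[
 \sum_\ell e_\ell\times\big(\bs e(x+e_\ell)-\bs e(x-e_\ell)\big)=0 .
\]
The steps $e_1,e_2,e_3$ change $(x_1-x_3,x_2-x_3)$ by $(1,0)$, $(0,1)$ and
$(-1,-1)$. Inspecting the three residue classes shows that each node of the medium
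has exactly two neighbors in it. The medium thus consists of staircases
$x^{(j+1)}=x^{(j)}+e_j$, $j\in\mathbb Z$, where the subscript of $e_j$ is read
modulo $3$. With $u_j=\bs e(x^{(j)})$, the equation at $x^{(j)}$ is
\[
 e_j\times u_{j+1}=e_{j-1}\times u_{j-1}.
\]
Both sides are orthogonal to $e_j$ and $e_{j-1}$. So the $e_{j+1}$-components of
$u_{j+1}$ and $u_{j-1}$ vanish. As this holds for all $j$, we have
$u_j=t_je_{j+1}$ for scalars $t_j$, and the equation becomes $t_{j+1}=-t_{j-1}$.
Hence $t_{j+12n_1}=t_j$. On the other hand, quasi-periodicity gives
$t_{j+12n_1}=\ee^{8\pi\ii\bs k\cdot(\bs a_1+\bs a_2+\bs a_3)}t_j$. Therefore
$t_j=0$, and $J=0$.

So the compression of $A$ to $\Nul(B_{\gamma_*})$ is nonsingular. Consequently
$\det(\omega B_{\gamma_*}-A)$ has degree $\rank B_{\gamma_*}$, which proves the
first claim. The second follows from Theorem~\ref{thm:upper}(b).
\end{proof}

Thus the hypothesis $r\le cn$ cannot be dropped from Theorem~\ref{thm:every}.
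Likewise, the interior node in \cite[Theorem~3.3]{liang} cannot be replaced by the
assumption that the medium occupies a third of the nodes.

\section{Conclusions}

For a medium that is resolved by the mesh, the return of conjugate pairs to the
real axis is always partial. On any bounded range of $\gamma>\gamma_*$, a fixed
fraction of the spectrum is nonreal on all fine meshes. On compact ranges, and
outside an exponentially small set of chiralities, at least
$\nu(\gamma)|\D_i|-\eta n$ pairs are nonreal, and no larger function than $\nu$
works for all media. Since $\nu$ tends to $2$, a large chirality removes more real
eigenvalues than it creates.

Two questions remain open. We do not know whether the exceptional set in
Theorem~\ref{thm:sharp} can be removed. We also do not know whether, for a general
inclusion, a single fine mesh has nonreal eigenvalues on the whole half-line
$\gamma>\gamma_*$.

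\appendix
\section{The growth of the moments $M_m(\rho)$}

\begin{proof}[Proof of Lemma~\ref{lm:moments}]
\textbf{Case I: $\rho=1$.}
Where $a>\Re b$, the only root of $F$ is
\[
 w=-\frac{a^2-|b|^2}{2(a-\Re b)}=-a+\frac{|a-b|^2}{2(a-\Re b)}\in[-4,0].
\]
It is continuous in $\theta$ there, and it equals $-(a+b)/2$ when $b$ is real. By
\eqref{eq:test}, its essential infimum is $-4$. The integrand of $M_m(1)$ is the
$m$th power of a positive bounded function. So $M_m(1)^{1/m}$ tends to the
essential supremum of that function, which is $(1-4/L^2)^{-1}$.

\smallskip
\textbf{Case II: $0<\rho<1$.}
For real $v>4$ put $f(v)=F(-v)$ and $D=|v-b|$. Since $D\ge v-a>0$,
\begin{equation}\label{eq:fD}
 f=D^2-\rho^2(v-a)^2\ge(1-\rho^2)D^2>0,\qquad|f'|\le4D,\qquad|f''|\le2 .
\end{equation}
The numbers $-w_1,-w_2$ thus range over a compact set disjoint from
$(4,\infty)$. Hence $M_m(\rho)$ is finite, and
\[
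 G(v)=\Ex\Big(\frac1{v+w_1}+\frac1{v+w_2}\Big)=\Ex\,(\log f)'(v)
\]
is analytic in a neighborhood of $(4,\infty)$. Its Taylor series at $L^2$ is
\[
 G(L^2-t)=\sum_{m\ge1}L^{-2m}M_m(\rho)\,t^{m-1}.
\]
If the lemma were false, this series would have radius of convergence larger than
$L^2-4$. By analytic continuation along $(4,L^2]$, $G''(v)$ would then stay bounded
as $v\downarrow4$. We show instead that
\begin{equation}\label{eq:blowup}
 \lim_{\tau\downarrow0}\tau\,G''(4+\tau)>0 .
\end{equation}
In the rest of the proof, $K$ may depend on $\rho$.

Let $q=\sum_\ell d_\ell\phi_\ell^2$ and $p=\sum_\ell d_\ell\phi_\ell$. The form
$q-p^2=\sum_\ell d_\ell(\phi_\ell-p)^2$ is positive semidefinite, and its kernel is
spanned by $(1,1,1)$. So there are linear coordinates
$(p,\xi)\in\mathbb R\times\mathbb R^2$ in which $q=p^2+|\xi|^2$. By \eqref{eq:ab},
\begin{equation}\label{eq:taylor}
 4-a=q+O(|\phi|^4),\qquad 4-b=3q-4\ii p+O(|\phi|^3).
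\end{equation}
Let $v=4+\tau$. On $[-\pi,\pi]^3$ we have $D\ge v-a\ge\tau+4q/\pi^2$ and
$D\ge|\Im b|\ge4|p|-Kq$. Thus $\tau+|\xi|^2+|p|\le KD$. Since $f$ is quadratic,
\eqref{eq:fD} gives
\begin{equation}\label{eq:dom}
 |(\log f)'''(4+\tau)|=\Big|\frac{2f'^3}{f^3}-\frac{3f'f''}{f^2}\Big|
 \le K(\tau+|\xi|^2+|p|)^{-3}.
\end{equation}

Substitute $p=\tau p'$ and $\xi=\sqrt\tau\,\xi'$. The Jacobian is $\tau^2$. Up to a
fixed positive factor, $\tau G''(4+\tau)$ equals
\begin{equation}\label{eq:scaled}
 \iint\partial_u^3\log\big(\tau^{-2}f(4+\tau u)\big)\Big|_{u=1}\dd p'\dd\xi',
\end{equation}
taken over a region that exhausts $\mathbb R^3$ as $\tau\downarrow0$. By
\eqref{eq:dom}, the integrand is bounded by the integrable function
$K(1+|\xi'|^2+|p'|)^{-3}$. By \eqref{eq:taylor}, at each fixed $(p',\xi')$ the
polynomial $u\mapsto\tau^{-2}f(4+\tau u)$ converges coefficientwise to
\[
 \Delta(u)+16p'^2,\qquad\Delta(u)=(u+3|\xi'|^2)^2-\rho^2(u+|\xi'|^2)^2 .
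\]
Both $\Delta$ and $\Delta'$ are positive for $u>0$. Moreover,
\[
 \int_{\mathbb R}\partial_u\log(\Delta+16p'^2)\dd p'
 =\frac{\pi\Delta'}{4\sqrt\Delta}=\frac\pi2\big(\sqrt\Delta\big)',\qquad
 \big(\sqrt\Delta\big)''=\frac{2\Delta\Delta''-\Delta'^2}{4\Delta^{3/2}}
 =-\frac{4\rho^2|\xi'|^4}{\Delta^{3/2}} .
\]
Differentiate the first identity twice in $u$. By dominated convergence,
\eqref{eq:scaled} tends to
\[
 \frac\pi2\int_{\mathbb R^2}\big(\sqrt\Delta\big)'''(1)\dd\xi'
 =3\pi\rho^2\int_{\mathbb R^2}\frac{|\xi'|^4\,\Delta'(1)}{\Delta(1)^{5/2}}\dd\xi'>0 .
\]
This proves \eqref{eq:blowup} and the lemma.
\end{proof}

\end{document}
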